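# On basic dual solutions of totally dual integral systems, one prime at a time

Claude

*Autonomous unpublished manuscript*

A totally dual integral (TDI) system need not have an optimal dual solution that is both integral and basic. It is shown here that no single prime is responsible. If the matrix is integral and the polyhedron has full dimension, then for each integral objective with a finite optimum and each prime $p$, some basic optimal dual solution has denominator prime to $p$. This follows from an exact formula for the common divisors of the determinants of feasible bases in a pointed cone. If, moreover, all nonzero subdeterminants are powers of one prime up to sign, then total dual integrality is equivalent to a rank condition modulo that prime and yields integral basic solutions. For a box TDI polyhedron of full dimension, the first result holds at every odd prime for the $0,1,-1$ valued facet system, with any feasible bounds added, although this system need not be TDI.

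*Key words:* Total Dual Integrality, Hilbert Basis, Carathéodory's Theorem, Box TDI Polyhedra.

## 1. Introduction

Consider the linear programming duality equation

$$\min\{yb : yA=w,\ y\ge 0\}=\max\{wx : Ax\le b\}, \tag{1.1}$$

where $A$ is an integral matrix with $n$ columns and $w$ is an integral vector for which the optima exist. By Carathéodory's theorem, the minimum is achieved by a *basic* vector $y$, that is, one whose positive components belong to linearly independent rows. If the system is *totally dual integral* (TDI), then by definition the minimum is achieved by an integral vector. When $A$ is totally unimodular one vector does both, and this is how many combinatorial min-max theorems are proven.

Cook, Fonlupt and Schrijver [10] asked how much of this survives for a general TDI system defining a polyhedron of full dimension. They found an integral optimal solution with at most $2n-1$ positive components. Sebő [25] improved the bound to $2n-2$, and proved that an integral basic solution exists when $n\le3$. He conjectured that this holds for all $n$, and even that the rows active at a vertex cover their cone by unimodular subcones. The covering conjecture was refuted by Bruns and Gubeladze [5], and the weaker one by Bruns, Gubeladze, Henk, Martin and Weismantel [6].

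The positive results since then concern special classes, such as normal edge polytopes [20], polymatroids [15], cones defined by inequalities with subdeterminants at most 2 [3], and simplicial box TDI cones [8]. For general systems, Gerards and Sebő [14] showed that the rows active at a vertex contain a unimodular basis. Their theorem does not place a given $w$ in the cone of that basis.

The purpose of this paper is to show that both conjectures are true at each prime separately. (The *denominator* of a rational vector $y$ is the least positive integer $q$ such that $qy$ is integral, and $y$ is *$p$-integral* if the prime $p$ does not divide $q$.) It is proven that, for every TDI system with integral matrix and polyhedron of full dimension, and for every prime $p$, the minimum in (1.1) is achieved by a $p$-integral basic vector. In other words, the denominators of the basic optimal solutions have no common divisor.

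The question arises in a sharp form for box TDI polyhedra. (A system $Ax\le b$ is *box TDI* if $Ax\le b,\ l\le x\le u$ is TDI for all rational $l$ and $u$, and a *box TDI polyhedron* is one that has such a defining system.) Cook [9] characterized these polyhedra geometrically and deduced that all their TDI defining systems are box TDI. He also pointed out that the $0,1,-1$ valued systems which define them, by a theorem of Edmonds and Giles, need not be TDI. It will be seen that, in full dimension, these systems still have $p$-integral basic optimal dual solutions for every odd $p$.

In Section 2, the common divisors of the determinants of feasible bases are determined for an arbitrary pointed cone with integral generators. In Section 3, this is applied to TDI systems. It is shown there that integral basic solutions do exist, in full dimension, when the subdeterminants involve only one prime. In Section 4, the results are applied to box TDI polyhedra and to the packing of dijoins and of common bases of two matroids.

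The main argument is topological. The connectivity of matroid complexes was used to prove a Helly-type theorem by Kalai and Meshulam [18], and a matroid form of Sperner's lemma is due to Lovász [19]. Covers of cones were studied homologically by Firla and Ziegler [13]. Here the connectivity argument is applied to the $p$-adic valuation of the determinant, the basic example of a valuated matroid of Dress and Wenzel [11]. It gives existence only, and no polynomial-time algorithm is claimed.

All systems and polyhedra are assumed to be rational. Standard facts on polyhedra and total dual integrality can be found in Schrijver [23, 24].

## 2. A covering theorem

In this section $H$ is a finite set of nonzero integral vectors in $\mathbb R^n$ which generates a pointed cone $C$ of dimension $d\ge1$. For a face $F$ of $C$, let $L(F)$ be the lattice of integral vectors in the linear hull of $F$.

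A *basis of $F$* is a set $B$ of $\dim F$ linearly independent vectors in $H\cap F$. Its *determinant*, $\det B$, is the index in $L(F)$ of the lattice generated by $B$. This is the greatest common divisor of the maximal minors of $B$. It is also the absolute value of the ordinary determinant of $B$ in a lattice basis of $L(F)$. For $z\in C$, let

$$\delta(z)=\gcd\{\det B : B \text{ is a basis of } C \text{ and } z\in\operatorname{cone}B\}.$$

Let $G$ be a facet of $F$. There is a unique linear function on the linear hull of $F$ which vanishes on $G$, is nonnegative on $F$, and maps $L(F)$ onto $\mathbb Z$. Its value at $h$ is the *height* of $h$ over $G$. If $B$ is a basis of $G$ and $h\in H\cap(F\setminus G)$, then

$$\det(B\cup\{h\})=\det B\cdot(\text{height of } h \text{ over } G). \tag{2.1}$$

Let $g(F,G)$ be the greatest common divisor of the heights over $G$ of the vectors in $H\cap F$.

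A *flag of $F$* is a chain of faces $\{0\}=F_0\subset F_1\subset\dots\subset F_k=F$ with $\dim F_i=i$. Its *index* is

$$g(F_1,F_0)\,g(F_2,F_1)\cdots g(F_k,F_{k-1}).$$

A basis is *adapted* to the flag if it has one vector in each set $F_i\setminus F_{i-1}$. By (2.1), the index of a flag is the greatest common divisor of the determinants of its adapted bases.

**Proposition 2.1.** *For each flag of $C$ there is an integral vector $z\in C$ such that $\delta(z)$ is the index of the flag.*

**Proof.** Choose $z_i\in H\cap(F_i\setminus F_{i-1})$ for $i=1,\dots,d$, and let

$$z=t^{d-1}z_1+t^{d-2}z_2+\dots+z_d$$

for a large integer $t$. There are finitely many bases. So $t$ can be chosen such that, for each basis $B$ of $C$, we have $z\in\operatorname{cone}B$ if and only if the following holds: for each $h\in B$, the first nonzero term in the sequence of $h$-coordinates of $z_1,\dots,z_d$ is positive.

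An adapted basis satisfies this condition. Indeed, if $h$ is its vector in $F_j\setminus F_{j-1}$, then the $h$-coordinate of $z_i$ is zero for $i<j$ and positive for $i=j$.

Conversely, suppose that $B$ satisfies the condition, and fix $i$. For all large $s$, the vector $s^{i-1}z_1+\dots+z_i$ has nonnegative coordinates in $B$. It lies in the face $F_i$, so it is a combination of $B\cap F_i$. As $s$ varies, these vectors span the linear hull of $F_i$. Thus $|B\cap F_i|=i$ for each $i$, and $B$ is adapted. □

So the flags force certain common divisors at points close to the boundary of $C$. It will be shown that nothing worse happens anywhere else. Fix a prime $p$, and let $v(B)$ be the exponent of $p$ in $\det B$.

A topological space is *$j$-connected* if it is nonempty and each continuous map into it from a sphere of dimension at most $j$ extends to the ball. A *shelling* of a simplicial complex whose maximal simplices all have $k$ vertices is an ordering of these simplices with the following property: whenever $B'$ precedes $B$, there exist $e\in B\setminus B'$ and $B''$ preceding $B$ with $B''\cap B=B\setminus\{e\}$. A nonempty complex with a shelling is $(k-2)$-connected (see Björner [4]).

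The next lemma is a valuated form of the shellability of matroid complexes, which is due to Provan and Billera [22].

**Lemma 2.2.** *Let $F$ be a face of dimension $k\ge1$, and let $\nu$ be an integer such that some basis $B$ of $F$ has $v(B)\le\nu$. Then the complex of all subsets of such bases is $(k-2)$-connected.*

**Proof.** Number the vectors of $H$ as $h_1,h_2,\dots$, and for each basis $B$ of $F$ let

$$\omega(B)=v(B)+\sum\{2^{-j}: h_j\in B\}.$$

Distinct bases have distinct values of $\omega$. Order the bases by increasing $\omega$. Those with $v(B)\le\nu$ form an initial segment, so it suffices to show that the order is a shelling.

Let $B$ and $B^*$ be bases and let $e\in B\setminus B^*$. Writing $[\,\cdot\,]$ for signed determinants in a lattice basis of $L(F)$, the Grassmann–Plücker identity gives

$$[B]\,[B^*]=\sum_{f\in B^*\setminus B}\pm\,[B-e+f]\,[B^*-f+e].$$

Some term on the right is divisible by no higher power of $p$ than the left side. The sums of the numbers $2^{-j}$ are the same for both pairs of bases. So there is an $f\in B^*\setminus B$ such that $B-e+f$ and $B^*-f+e$ are bases and

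$$\omega(B-e+f)+\omega(B^*-f+e)\le\omega(B)+\omega(B^*). \tag{2.2}$$

Now suppose that $B'$ precedes $B$. Let $B^*$ be the first basis which contains $B\cap B'$. Then $B^*\ne B$, so we may choose $e\in B\setminus B^*$, and this $e$ is not in $B'$. Take $f$ as in (2.2). The basis $B^*-f+e$ also contains $B\cap B'$, so it comes after $B^*$. By (2.2), the basis $B''=B-e+f$ precedes $B$, as required. □

The second lemma is a standard carrier argument (compare [4]).

**Lemma 2.3.** *Suppose that to each nonzero face $F$ of $C$ is assigned a $(\dim F-2)$-connected simplicial complex $K_F$ with vertices in $H\cap F$, and that $K_G\subseteq K_F$ whenever $G\subseteq F$. Then each $z\in C$ is in the cone generated by a simplex of $K_C$.*

**Proof.** Let $a$ be a linear function that is positive on $C\setminus\{0\}$, and let $Q=\{x\in C: ax=1\}$. For each nonzero face $F$, the set $Q_F=Q\cap F$ is a face of the polytope $Q$, of dimension $\dim F-1$.

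We construct a continuous map $\varphi:Q\to K_C$ with $\varphi(Q_F)\subseteq K_F$, by induction on $\dim F$. If $\dim F=1$, send the point $Q_F$ to any vertex of $K_F$. If $\dim F\ge2$, then $\varphi$ is already defined on the boundary of $Q_F$. This boundary is a sphere of dimension $\dim F-2$ and is mapped into $K_F$. So the map extends to $Q_F$.

Let $\pi:K_C\to Q$ send each vertex $h$ to $h/ah$ and be affine on simplices. The map $\psi=\pi\varphi$ sends each face of $Q$ into itself. It suffices to show that $\psi$ is onto, which is clear if $d=1$.

Let $d\ge2$. The straight-line homotopy shows that the restriction of $\psi$ to the boundary $\partial Q$ is homotopic, within $\partial Q$, to the identity. If $\psi$ missed a relative interior point, then radial projection from that point would extend this restriction to a map $Q\to\partial Q$. The identity map of the sphere $\partial Q$ would then be homotopic to a constant, which is impossible. So the image of $\psi$ contains the relative interior of $Q$. Being compact, it is all of $Q$. □

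The following is the main result.

**Theorem 2.4.** *Let $H$ be a finite set of nonzero integral vectors which generates a pointed cone $C$. Let $p$ be a prime, and let $p^\nu$ be the highest power of $p$ that divides the index of some flag of $C$. Then each $z\in C$ lies in the cone of a basis $B$ of $C$ with $p^{\nu+1}\nmid\det B$. Consequently,*

$$\operatorname{lcm}\{\delta(z): z\in C\}=\operatorname{lcm}\{\text{indices of the flags of } C\}.$$

**Proof.** For a nonzero face $F$, let $\nu(F)$ be the largest exponent of $p$ in the index of a flag of $F$. Let $K_F$ be the complex of subsets of those bases $B$ of $F$ with $v(B)\le\nu(F)$. Each flag of $F$ has an adapted basis of this kind. So $K_F$ is $(\dim F-2)$-connected, by Lemma 2.2.

Let $G$ be a nonzero facet of $F$, and let $\gamma$ be the exponent of $p$ in $g(F,G)$. Each flag of $G$ extends to a flag of $F$, so $\nu(G)+\gamma\le\nu(F)$. Choose $h\in H\cap(F\setminus G)$ whose height over $G$ contains $p$ to the exponent exactly $\gamma$. If $B$ is a basis of $G$ with $v(B)\le\nu(G)$, then (2.1) gives

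$$v(B\cup\{h\})=v(B)+\gamma\le\nu(F).$$

So $K_G\subseteq K_F$. The same inclusion follows for all nonzero faces $G\subseteq F$.

Lemma 2.3 now gives the first statement. Applying it to every prime shows that each $\delta(z)$ divides the least common multiple of the indices. The reverse divisibility is Proposition 2.1. □

**Corollary 2.5.** *For $H$ and $C$ as above and a prime $p$, the following are equivalent.*

(i) *For each face $F$ of $C$, the set $H\cap F$ has rank $\dim F$ over $GF(p)$.*

(ii) *Each integral vector in $C$ is a nonnegative $p$-integral combination of $H$.*

(iii) *Each integral vector in $C$ is a nonnegative $p$-integral combination of linearly independent vectors in $H$.*

(iv) *The cone $C$ is the union of the cones of those bases whose determinants are prime to $p$.*

**Proof.** Suppose that (i) holds. Then each face $F$ has a basis with determinant prime to $p$. Since $g(F,G)$ divides the determinant of every basis of $F$, no index of a flag is divisible by $p$. So (iv) follows from Theorem 2.4.

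Cramer's rule shows that (iv) implies (iii), and (iii) clearly implies (ii).

Suppose that (ii) holds. An integral vector in a face $F$ is then a $p$-integral combination of $H\cap F$. These integral vectors generate $L(F)$, whose reduction modulo $p$ has dimension $\dim F$. So (i) holds. □

Conditions on the lattices of the faces, like (i), were used by Abdi, Cornuéjols, Guenin and Tunçel [1] to characterize the existence of dyadic solutions. The point of Corollary 2.5 is that the solution can be taken to be basic.

An integral set $H$ is a *Hilbert basis* if each integral vector in its cone is a nonnegative integral combination of $H$. A Hilbert basis of a pointed cone satisfies (ii), and hence (iv), for every prime. This is the covering conjecture of Sebő with "determinant 1" replaced by "determinant prime to $p$".

**Remark 2.6.** Three natural strengthenings are false.

(a) Two primes cannot be treated at once. The set $\{(1,0),(1,2),(1,3)\}$ satisfies (i) for every prime, but the bases whose cones contain $(1,1)$ have determinants 2 and 3. By [5], even a Hilbert basis need not satisfy (iv) for all primes with the same bases.

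(b) The cone must be pointed. The set $\{2,-3\}$ is a Hilbert basis of the line, and the only basic representation of $1$ is $\frac12\cdot2$.

(c) The cover cannot be required to be a regular triangulation. The normal edge polytope of Ohsugi and Hibi [21] has no regular unimodular triangulation, and all its determinants are powers of 2. So the bases in (iv) cannot in general be selected by one secondary objective function. □

## 3. Basic dual solutions

Let $A$ be integral and let $P=\{x: Ax\le b\}$ have full dimension. A row $a_i$ is *active* for a face $F$ of $P$ if $a_ix=b_i$ throughout $F$. The active rows generate the normal cone $N_F$, which is pointed because $P$ has full dimension. The faces of $N_F$ are the cones $N_{F'}$ with $F'\supseteq F$. A row active for $F$ lies in $N_{F'}$ if and only if it is active for $F'$.

Call $w$ *admissible* if it is integral and the optima in (1.1) exist. If $F$ is the face on which $w$ is maximized, then by complementary slackness the optimal dual solutions are the representations of $w$ as a nonnegative combination of the rows active for $F$. Corollary 2.5, applied to the nonzero active rows of each face, therefore gives the following.

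**Theorem 3.1.** *Let $A$ be integral, let $P=\{x:Ax\le b\}$ have full dimension, and let $p$ be a prime. The following are equivalent.*

(i) *For each face of $P$, the active rows have the same rank over $GF(p)$ as over $\mathbb Q$.*

(ii) *For each admissible $w$, the minimum in (1.1) is achieved by a $p$-integral vector.*

(iii) *For each admissible $w$, the minimum in (1.1) is achieved by a $p$-integral basic vector.* □

A TDI system satisfies (ii) for every prime.

**Corollary 3.2.** *Let $Ax\le b$ be a TDI system, with $A$ integral, which defines a polyhedron of full dimension. For each admissible $w$, the denominators of the basic optimal dual solutions have greatest common divisor 1. In particular, if these denominators are all powers of one prime, then some basic optimal dual solution is integral.* □

For example, if the optimal face of the dual of such a system has only half-integral vertices, then it has an integral vertex. When the matrix itself involves only one prime, total dual integrality is characterized completely.

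**Theorem 3.3.** *Let $A$ be an integral matrix whose nonzero subdeterminants are, up to sign, powers of a prime $p$. Let $P=\{x:Ax\le b\}$ have full dimension. The following are equivalent.*

(i) *The system $Ax\le b$ is TDI.*

(ii) *For each face of $P$, the active rows have the same rank over $GF(p)$ as over $\mathbb Q$.*

(iii) *For each admissible $w$, the minimum in (1.1) is achieved by an integral basic vector.*

(iv) *Each normal cone $N_F$ is a union of cones generated by linearly independent sets of active rows with determinant 1.*

**Proof.** Theorem 3.1 shows that (i) implies (ii). If (ii) holds, then Corollary 2.5 covers $N_F$ by bases whose determinants are prime to $p$. These determinants are powers of $p$, so they equal 1, and (iv) holds. Clearly (iv) implies (iii), and (iii) implies (i). □

So both conjectures of Sebő hold for these matrices. With $p=2$ they include the integral matrices with subdeterminants at most 2 in absolute value. They also include those in which every row, or every column, has absolute sum at most 2. The covering theorem of Ohsugi and Hibi [20] for normal edge polytopes concerns matrices of the latter type. The first example in Remark 2.6 shows that, once two primes occur, the rank conditions no longer imply total dual integrality.

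**Remark 3.4.** Equations may be allowed in Corollary 3.2, with multipliers of either sign. Suppose that $Ax\le b,\ A'x=b'$ is a TDI system with integral matrices, that the rows of $A'$ are linearly independent, and that no inequality of $Ax\le b$ holds with equality on the whole polyhedron. The rows of $A'$ are then a basis for the lattice of integral vectors in their span. In the quotient of $\mathbb Z^n$ by this lattice, the active rows of each face form a Hilbert basis of a pointed cone. Corollary 2.5 applies in the quotient, and the multipliers of the equations are $p$-integral whenever the others are. □

## 4. Box TDI polyhedra

A linear space is *regular* if it has a basis which forms a totally unimodular matrix. The orthogonal complement of a regular space is regular. The following known results will be used.

(a) A polyhedron is box TDI if and only if, for each of its faces, the linear space parallel to the face is regular (Chervet, Grappe and Robert [7]). In particular, the faces and the normal cones of a box TDI polyhedron are box TDI.

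(b) The projection of a box TDI polyhedron onto a subset of its coordinates is box TDI (Cook [9, Theorem 3.4]).

(c) The facets of a box TDI polyhedron of full dimension are defined by inequalities with $0,1,-1$ valued left-hand sides (Edmonds and Giles; see [9, Theorem 3.1]).

(d) Each TDI system defining a box TDI polyhedron is box TDI (Cook [9, Corollary 2.5]).

(e) A nonempty intersection of a box TDI polyhedron with a box is box TDI. It is integral if the polyhedron and the box are integral (see [24, Section 5.20]).

The prime 2 is known to play an exceptional role for dijoins [16], common bases of two matroids [17], simplicial box TDI cones [8] and delta-matroid polytopes [26]. The next lemma puts this phenomenon in the form needed for Corollary 2.5. An *edge vector* of a polyhedron is a primitive integral vector parallel to one of its one-dimensional faces, bounded or not.

**Lemma 4.1.** *If $P$ is a pointed box TDI polyhedron of dimension $k$ and $p$ is an odd prime, then the edge vectors of $P$ have rank $k$ over $GF(p)$.*

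**Proof.** The statement is clear for $k\le1$. Let $k\ge2$ and use induction.

By (a), the space $W$ parallel to $P$ has a totally unimodular basis. Choose $k$ coordinates on which this basis is nonsingular. The projection onto them is one-to-one on $W$ and maps $W\cap\mathbb Z^n$ onto $\mathbb Z^k$. So, by (b), we may assume that $P$ has full dimension in $\mathbb R^k$.

Since $P$ is pointed, it has two facets with linearly independent normals $a$ and $a'$. By (c), these may be taken to be $0,1,-1$ valued. By induction, the edge vectors of the two facets span the hyperplanes $ax=0$ and $a'x=0$ in $GF(p)^k$.

If these hyperplanes were equal, then $a\equiv\lambda a'\pmod p$ for some nonzero $\lambda$. A nonzero coordinate shows that $\lambda\equiv\pm1$. Since $p\ge3$, this gives $a=\pm a'$, a contradiction. So the hyperplanes are distinct, and together they span $GF(p)^k$. □

Now consider the bounded program and its dual,

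$$\max\{wx: Ax\le b,\ l\le x\le u\}=\min\{yb+ru-sl : yA+r-s=w,\ y,r,s\ge0\}. \tag{4.1}$$

Here $w$ is integral, $l$ and $u$ are rational, and the program on the left is feasible. Its feasible set need not have full dimension.

**Theorem 4.2.** *Let $A$ be integral, let $P=\{x:Ax\le b\}$ be a box TDI polyhedron of full dimension, and let $p$ be a prime. Suppose that either*

(i) *$Ax\le b$ is TDI, or*

(ii) *$p$ is odd and each facet of $P$ is defined by an inequality in $Ax\le b$ with $0,1,-1$ valued left-hand side.*

*Then the minimum in (4.1) is achieved by a $p$-integral basic solution.*

**Proof.** For rational $\varepsilon>0$, consider the system

$$Ax\le b,\qquad l-\varepsilon\mathbf 1\le x\le u+\varepsilon\mathbf 1. \tag{4.2}$$

Some point of $P$ is interior to this box, so (4.2) defines a polytope $P_\varepsilon$ of full dimension. By (e), it is box TDI. We claim that (4.2) satisfies condition (i) of Theorem 3.1.

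In case (i) the system (4.2) is TDI, by (d), and the claim follows. In case (ii) each facet of $P_\varepsilon$ is defined by a $0,1,-1$ valued row of (4.2). The normal cone of a face of $P_\varepsilon$ is pointed, and it is box TDI by (a). Up to sign, its edge vectors are those facet rows which are active for the face. So the claim follows from Lemma 4.1.

By Theorem 3.1, the dual program for (4.2) has a $p$-integral basic optimal solution. The dual feasible region does not depend on $\varepsilon$, and it has finitely many basic solutions. So one such solution is optimal for a sequence of values of $\varepsilon$ tending to 0. It is then optimal in (4.1). □

Case (ii) applies to the facet system of every box TDI polyhedron of full dimension. It cannot be extended to $p=2$, as is shown by the system $x_1+x_2\le0,\ x_1-x_2\le0$ with $w=(1,0)$ and bounds that are not active at the origin.

A matrix is *totally equimodular* if, for each set of linearly independent rows, all nonzero maximal minors have the same absolute value. Equivalently, each set of rows spans a regular space. These are the matrices which define box TDI polyhedra for every right-hand side [7]. For them the box TDI systems can be identified exactly.

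**Theorem 4.3.** *Let $A$ be a $0,1,-1$ valued totally equimodular matrix, and let $P=\{x:Ax\le b\}$ have full dimension. Then $Ax\le b$ is box TDI if and only if, for each face of $P$, the active rows have the same rank over $GF(2)$ as over $\mathbb Q$. In this case the minimum in (4.1) is always achieved by an integral basic solution.*

**Proof.** By (a), a set of linearly independent rows generates a box TDI cone. By Lemma 4.1, no odd prime divides all its maximal minors, so each nonzero one is a power of 2 up to sign. (This is also proven in [8].) Thus all nonzero subdeterminants of $A$ are powers of 2 up to sign, and this remains true when signed unit rows are added.

By Theorem 3.3, the rank condition holds if and only if $Ax\le b$ is TDI. Since $P$ is a box TDI polyhedron, (d) shows that this is equivalent to $Ax\le b$ being box TDI.

In this case Theorem 4.2 gives a basic optimal solution with odd denominator. By Cramer's rule its denominator is a power of 2, so it is integral. □

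The covering theorem also applies to the integral points of a box TDI polyhedron. No assumption on the dimension is needed here.

**Theorem 4.4.** *Let $P$ be an integral box TDI polyhedron, $k$ a positive integer, $z$ an integral vector in $kP$, and $p$ an odd prime. Then there are affinely independent integral points $x_1,\dots,x_m$ of $P$ and nonnegative $p$-integral numbers $\lambda_1,\dots,\lambda_m$ such that*

$$z=\lambda_1x_1+\dots+\lambda_mx_m,\qquad \lambda_1+\dots+\lambda_m=k.$$

**Proof.** Let $Q$ be the intersection of $P$ with an integral unit cube containing $z/k$. By (e), $Q$ is an integral box TDI polytope. Let $H$ consist of the vectors $(x,1)$, where $x$ is a vertex of $Q$. The nonzero faces of the cone generated by $H$ correspond to the faces of $Q$.

The difference of two adjacent vertices of $Q$ is $0,1,-1$ valued, so it is an edge vector. By Lemma 4.1, these differences have rank $j$ over $GF(p)$ on each $j$-dimensional face. The corresponding vectors $(x,1)$ therefore have rank $j+1$. Now apply Corollary 2.5 to $(z,k)$. □

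The convex hull of the dijoins of a digraph and the convex hull of the common bases of two matroids are integral box TDI polytopes (Edmonds and Giles [12]; see also [24]).

**Corollary 4.5.** *Let $p$ be an odd prime.*

(i) *Let $D$ be a weakly connected digraph with arc set $E$, at least one directed cut, and nonnegative integral capacities. Then $D$ has a maximum fractional packing of dijoins which is $p$-integral and uses at most $|E|+1$ dijoins.*

(ii) *Suppose that a nonempty set $E$ can be partitioned into $k$ bases in each of two matroids. Then $E$ has a $p$-integral fractional partition into at most $|E|$ common bases.*

**Proof.** For (i), let $\tau$ be the minimum capacity of a directed cut. We may assume that $\tau\ge1$ and that no capacity exceeds $\tau$. The capacity vector then lies in $\tau$ times the dijoin polytope. Theorem 4.4 gives a packing of value $\tau$, which is the maximum possible.

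For (ii), the vector $\mathbf 1/k$ lies in both base polytopes, and so in the common base polytope. This polytope has dimension less than $|E|$. Apply Theorem 4.4 with $z=\mathbf 1$. □

For comparison, Guenin and Hwang [16] proved that dijoins have maximum packings which are dyadic, and Abdi, Cornuéjols, Liu and Silina [2] obtained such packings with at most $2|E|$ dijoins when all capacities are 1. Corollary 4.5 excludes only one odd prime from the denominator, but the dijoins it uses are affinely independent.

The prime 2 must be excluded in Theorem 4.4. For the cycle matroid of $K_4$ and the partition matroid given by its three perfect matchings, the common bases are the four stars. The only fractional partition gives each of them weight $\frac12$.

**Remark 4.6.** Two questions on box TDI polyhedra are not settled here. The first is whether one decomposition in Theorem 4.4 can serve for all odd primes at once. The second is whether every box TDI system with integral matrix and polyhedron of full dimension has integral basic optimal dual solutions. By Corollary 3.2, a counterexample to the second must involve at least two primes. □
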